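# A Short Proof of the Convergence of Neural Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lo proved in 1994 that, on a finite time interval and for measurements of compact range, a recurrent multilayer perceptron (RMLP) with one hidden layer of sigmoidal neurons approximates the minimum variance filter of a square-integrable signal to any accuracy in mean square. His proof stores the measurements in a delay line and then invokes the universal approximation theorem for feedforward networks. We give a shorter proof that uses neither. One chain of threshold tests shows that a square-integrable causal process orthogonal to all RMLP outputs must vanish.**

The proof treats vector measurements and any initial activation level at once. In the same finite-horizon, sigmoidal setting, it also establishes convergence for the ring-connected RMLP, which Lo's theorem did not cover, and a few more lines remove the compactness assumption.

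## I. Introduction

THE FILTERING PROBLEM considered here is to estimate a function $\psi(x(t))$ of a signal process from the measurements $y^t := (y(1),\dots,y(t))$, for $t=1,\dots,T$. If $\psi(x(t))$ has a finite second moment, the estimate with the least mean square error is

$$\hat\psi(t) := E[\psi(x(t))\mid y^t]. \tag{1.1}$$

Lo [9] proposed to obtain a filter by training a recurrent multilayer perceptron (RMLP) on realizations of the signal and the measurements. His main theorem supports this proposal: the least error with which an RMLP can reproduce (1.1) tends to zero as its hidden layer grows.

The proof in [9], which is written out for scalar measurements, reduces the problem to a static one. A delay line records distorted copies of the measurements, and a special initial value marks its empty cells. The $T$ conditional expectations are expressed through this record and pieced together into one function on $R^T$, and the $T$ distributions of the record are pieced together into one measure. The approximation itself is then supplied by the theorem of Hornik, Stinchcombe, and White [6]. Bishop and Bonilla [1, Theorem 1] give a compact version of this argument for deep networks of rectified linear units, with a time counter, a specially chosen initial state, and possibly unbounded measurements. They too store the history and cite a feedforward approximation theorem.

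The purpose of this paper is to show that the history need not be stored. The outputs of RMLP's form a linear space, so it is enough to show that no nonzero causal process is orthogonal to all of them. For that we use a chain of neurons that passes along a single bit. The bit is on at time 0 and survives step $j$ only if $y(j)$ lies in a prescribed half-space. Integrating over the thresholds of the half-spaces turns the last bit into an exponential function of the history, and the exponentials span a dense set.

No result about neural networks is cited in the proof. Besides elementary Hilbert space and integration theory, it uses only the Stone–Weierstrass theorem. Since the case $T=1$, $x(1)=y(1)$ is the mean-square approximation theorem for feedforward networks, the result on which [9] relies is proved along the way.

The ingredients have earlier sources. Proving density by testing an annihilator against ever steeper sigmoids is the method of Cybenko [2]; see also Hornik [5] for duality in $L_p$. The use of exponentials with the Stone–Weierstrass theorem is standard for ridge functions [3]. Threshold nets that recognize input sequences go back to McCulloch and Pitts [10] and Kleene [7]. The closest argument in outline is that of Gonon and Ortega [4, Theorem III.7], who use direct sums and duality to prove $L_p$ density for trigonometric state-affine systems. Those systems can multiply the state by a function of the input, which a neuron of an RMLP cannot do. What is added here is the chain (3.3), together with an induction on time that makes its transient irrelevant. We have not found this proof in the literature.

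Because the chain connects only neighboring neurons, the proof also covers the ring-connected RMLP, which performed well in the simulations of [9] but lay outside the theorem there. A universality theorem for a different ring architecture, with linear dynamics and a nonlinear readout, is due to Li, Fong, and Tiňo [8].

## II. RMLP's with One Hidden Layer

An RMLP with $m$ inputs, $N$ fully interconnected hidden neurons, and $k$ outputs has activation levels $\beta_j(t)$ and outputs $\alpha_l(t)$ given for $t\ge1$ by

$$\beta_j(t)=a\Big(w^1_{j0}+\sum_{i=1}^m w^1_{ji}\,y_i(t)+\sum_{i=1}^N w^r_{ji}\,\beta_i(t-1)\Big),\qquad \beta_j(0)=B, \tag{2.1}$$

$$\alpha_l(t)=w^2_{l0}+\sum_{j=1}^N w^2_{lj}\,\beta_j(t). \tag{2.2}$$

The weights $w$ are arbitrary real numbers, zero included, and do not depend on $t$. The initial level $B$ is any fixed real number.

The activation function $a$ is a fixed *sigmoid*, by which we mean a bounded, nondecreasing, nonconstant function. It need not be continuous or strictly increasing. In [9], $a$ is described as monotone increasing, with tanh as the example. Boundedness is implicit there, as a hypothesis of the result quoted from [6]. Some such condition is necessary, since for $a(\eta)=\eta$ every output is affine in the measurements.

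Activation levels enter (2.1) and (2.2) only through affine expressions with free coefficients. Applying one increasing affine map to $a$, $B$, and all the $\beta_j$ therefore changes neither the attainable outputs nor the pattern of connections. We may thus assume that

$$0\le a\le 1,\qquad a(-\infty)=0,\qquad a(+\infty)=1. \tag{2.3}$$

## III. Convergence to the Minimum Variance Filter

Let $H$ be the space of scalar processes $z=(z(1),\dots,z(T))$ in which each $z(t)$ is a square-integrable Borel function of $y^t$. With almost surely equal processes identified, $H$ is a Hilbert space under

$$\langle z,z'\rangle=\frac1T\sum_{t=1}^T E[z(t)z'(t)].$$

Let $V\subset H$ be the set of output processes of all RMLP's with one output. Two RMLP's placed side by side, with zero weights between them, form an RMLP. Hence $V$ is a linear subspace. By (2.2), it contains the activation process of every hidden neuron of every RMLP.

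*Theorem (Lo [9]):* Let $x(t)\in R^n$ and $y(t)\in R^m$, $t=1,\dots,T$, be random processes on a probability space $(\Omega,\mathcal A,P)$. Suppose that all $y(t)$ take values in a compact set $K$, and that $\psi:R^n\to R^k$ is a Borel function with $E[\|\psi(x(t))\|^2]<\infty$ for each $t$.

1) *For every $\epsilon>0$, some RMLP (2.1)–(2.2) satisfies*

$$\frac1T\sum_{t=1}^T E[\|\alpha(t)-\hat\psi(t)\|^2]<\epsilon. \tag{3.1}$$

2) *The infimum $r(N)$ of the left side of (3.1) over all RMLP's with $N$ hidden neurons is nonincreasing in $N$ and tends to 0 as $N\to\infty$.*

In [9], $r(N)$ is written as a minimum. We use the infimum because the minimum need not be attained.

*Proof:* Adding a neuron whose outgoing weights are zero does not change the output, so $r(N)$ is nonincreasing and 2) follows from 1). Each component of $\hat\psi$ belongs to $H$, and RMLP's approximating the $k$ components can be placed side by side. It therefore suffices to prove that $V$ is dense in $H$, that is, that every $z\in H$ orthogonal to $V$ is zero.

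Take such a $z$ and argue by induction on time. Let $1\le s\le T$, and assume that $z(t)=0$ for all $t<s$. We show that $z(s)=0$.

*Step 1: The chain.* Fix vectors $u_1,\dots,u_s\in R^m$ and thresholds $c_1,\dots,c_s\in R$ with $P(u_j\cdot y(j)=c_j)=0$ for each $j$. Put

$$I_0=1,\qquad I_j=\prod_{i=1}^j \mathbf 1\{u_i\cdot y(i)>c_i\}.$$

Since $K$ is bounded, there is a constant $M$ such that $u_j\cdot y(t)-c_j<M$ for all $j$ and $t$.

We use $s+1$ neurons, numbered $0,\dots,s$. Neuron 0 has only a bias $b$, chosen so that $a(b)\ne B$. Then

$$\gamma_0(t):=\frac{\beta_0(t)-a(b)}{B-a(b)}=\begin{cases}1,&t=0,\\ 0,&t\ge1.\end{cases} \tag{3.2}$$

For $j=1,\dots,s$ and a gain $\lambda>0$, the activation level $\gamma_j:=\beta_j$ of neuron $j$ obeys

$$\gamma_j(t)=a\Big(\lambda\big[\,u_j\cdot y(t)-c_j-M\big(1-\gamma_{j-1}(t-1)\big)\big]\Big). \tag{3.3}$$

The bracket is affine in $y(t)$ and $\beta_{j-1}(t-1)$, so this is an RMLP, and $\gamma_s\in V$.

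*Step 2: Large gain.* We claim that for $j=0,\dots,s$, almost surely as $\lambda\to\infty$,

$$\gamma_j(j)\to I_j,\qquad \gamma_j(t)\to0\quad\text{for } j<t\le T. \tag{3.4}$$

For $j=0$ this is (3.2). Assume it for $j-1$, and let $t\ge j$. If $t=j$ and $I_{j-1}=1$, then $\gamma_{j-1}(t-1)\to1$. The bracket in (3.3) tends to $u_j\cdot y(j)-c_j$, which is almost surely nonzero, so $\gamma_j(j)\to I_j$ by (2.3). In every other case $\gamma_{j-1}(t-1)\to0$. The bracket then tends to $u_j\cdot y(t)-c_j-M<0$, so $\gamma_j(t)\to0$. This proves (3.4).

Nothing is claimed about $\gamma_s(t)$ for $t<s$, and nothing is needed, because $z(t)=0$ at those times. By orthogonality and dominated convergence,

$$0=\lim_{\lambda\to\infty}\sum_{t=s}^T E[z(t)\gamma_s(t)]=E[z(s)I_s]. \tag{3.5}$$

*Step 3: Integration over the thresholds.* For fixed $u_1,\dots,u_s$, only countably many values of each $c_j$ were excluded in Step 1. Thus (3.5) holds for Lebesgue-almost every $(c_1,\dots,c_s)\in R^s$. Multiply it by $e^{c_1+\dots+c_s}$ and integrate, using $\int_R \mathbf 1\{\xi>c\}\,e^c\,dc=e^\xi$. Fubini's theorem applies because $z(s)$ is integrable and the measurements are bounded, and it gives

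$$E\big[z(s)\,e^{u\cdot y^s}\big]=0\qquad\text{for every } u=(u_1,\dots,u_s)\in R^{ms}. \tag{3.6}$$

The linear combinations of the functions $\xi\mapsto e^{u\cdot\xi}$ form an algebra that contains the constants and separates the points of $K^s$. By the Stone–Weierstrass theorem, they are uniformly dense in the continuous functions on $K^s$. The continuous functions are in turn dense in $L_2(K^s,\mu)$ for every finite Borel measure $\mu$, and in particular for the distribution of $y^s$. By (3.6), $z(s)$ is therefore orthogonal to every square-integrable function of $y^s$. It is itself such a function, so $z(s)=0$. ∎

Like the original argument, this one concerns a fixed horizon $T$ and the existence of good weights. It gives no rate of convergence and says nothing about whether training finds those weights.

## IV. Ring Connections and Unbounded Measurements

The proof of the theorem is complete. This section records what else the same argument yields, still for a finite horizon and a square-integrable $\psi(x(t))$.

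An RMLP is *ring-connected* [9] if neuron $j$ receives feedback only from neurons $j-1$ and $j+1$, with indices taken modulo $N$. We call it *chain-connected* if $w^r_{ji}=0$ unless $i=j-1$, so that the first neuron receives no feedback.

*Corollary 1:* Under the hypotheses of the theorem, both of its statements hold for chain-connected RMLP's. Consequently, the infimum of the error in (3.1) over ring-connected RMLP's with $N$ hidden neurons tends to 0 as $N\to\infty$.

*Proof:* Two chains joined end to end by a zero weight form a chain. So does a chain with an unused neuron appended. The RMLP of Step 1 is also a chain. The proof of the theorem therefore applies unchanged with $V$ the set of outputs of chain-connected RMLP's. Finally, a chain of $N$ neurons is a ring of $N$ neurons with some weights set to zero. ∎

Since $B$ is arbitrary, this includes the initial level $B=0$ prescribed for rings in [9]. The next corollary admits, for example, additive Gaussian measurement noise.

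*Corollary 2:* The theorem and Corollary 1 remain true without the assumption that the measurements take values in a compact set.

*Proof:* Compactness was used only in the choice of $M$ and in Step 3. Let $M>0$ now be arbitrary, and let $\Omega_M$ be the event that $u_j\cdot y(t)-c_j<M$ for all $j\le s$ and $t\le T$. Then (3.4) holds almost surely on $\Omega_M$. Splitting the identity $\sum_{t\ge s}E[z(t)\gamma_s(t)]=0$ over $\Omega_M$ and its complement, and letting $\lambda\to\infty$, we obtain

$$\big|E[z(s)I_s\mathbf 1_{\Omega_M}]\big|\le\sum_{t=s}^T E\big[|z(t)|\,\mathbf 1_{\Omega\setminus\Omega_M}\big].$$

As $M\to\infty$, the events $\Omega_M$ increase to $\Omega$, so again $E[z(s)I_s]=0$. This identity extends to all thresholds by approaching them from above through admissible ones.

For fixed $u_1,\dots,u_s$, consider the finite signed measure

$$\nu(D)=E\big[z(s)\,\mathbf 1\{(u_1\cdot y(1),\dots,u_s\cdot y(s))\in D\}\big]$$

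on $R^s$. We have shown that it vanishes on all the orthants $\prod_j(c_j,\infty)$. These are closed under intersection, exhaust $R^s$, and generate its Borel sets, so $\nu=0$. Integrating $e^{\mathrm i(\xi_1+\dots+\xi_s)}$ against $\nu$ gives

$$E\big[z(s)\,e^{\mathrm i\,u\cdot y^s}\big]=0\qquad\text{for every } u\in R^{ms}.$$

A finite signed measure with zero Fourier transform is zero. Hence $E[z(s)\mathbf 1\{y^s\in D\}]=0$ for every Borel set $D\subset R^{ms}$, and $z(s)=0$. ∎

*Remark:* For fully interconnected RMLP's, the theorem also holds for an unbounded nondecreasing $a$, provided that $\tilde a(\eta):=a(\eta+1)-a(\eta)$ is a sigmoid. Examples are $\max(\eta,0)$ and $\log(1+e^\eta)$. To see this, apply the theorem with activation function $\tilde a$ and initial level 0. Then replace each neuron by the difference of two $a$-neurons that have the same incoming weights and biases differing by 1. Each such difference starts at $B-B=0$, so the outputs are reproduced exactly.

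## V. Conclusion

The finite-horizon convergence of sigmoidal neural filters follows from one orthogonality argument and one family of test networks with at most $T+1$ neurons. Compared with the proof in [9], the argument has the following advantages:

1) It needs no feedforward approximation theorem;
2) It stores no measurements, so it needs no invertible activation function, no marker for empty cells, and no pieced-together function or measure;
3) It treats scalar and vector measurements alike, for every initial level $B$;
4) It uses only connections between neighboring neurons, and so covers the ring-connected RMLP;
5) It extends with little change to unbounded measurements.

Lo asked which architectures need the fewest neurons and connections to approximate the minimum variance filter. Corollary 1 shows that one feedback connection per neuron is enough for convergence. How many neurons a given accuracy requires is not addressed here.
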